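# The Largest $\ell_1$ Norm of a Gradient under Arbitrary Orthogonal Projection Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of SOAP with arbitrary orthogonal projection matrices is measured by $\|P^T\nabla f\,Q\|_1$, whose minimum over $P$ and $Q$ is the nuclear norm. We determine the maximum. It equals $(1-o(1))\sqrt{mn}\,\|\nabla f\|_F$ as $\min\{m,n\}\to\infty$, uniformly over all real $m\times n$ matrices. Equivalently, the sum of squares is asymptotically the only constraint, in the $\ell_2$ sense, on the singular values of a $\pm1$ matrix. As a consequence, the projections that give the steepest sign step reduce SOAP's entrywise scaling to approximately one scalar. We also show that every spectral update of large stable rank is approximately a sign step in suitable bases.

## 1. Introduction

Several recent optimizers for a matrix parameter $X\in\mathbb R^{m\times n}$ rotate the gradient, apply an entrywise rule, and rotate back. Examples are SOAP (Vyas et al., 2025), SPlus (Frans et al., 2025), and ARO (Gong et al., 2026). Li & Lin (2026) studied generalized SOAP, which starts from $M_0=V_0=0$, receives stochastic gradients $G_k$, and iterates

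$$
\begin{aligned}
M_k&=\theta M_{k-1}+(1-\theta)G_k,\qquad V_k=\beta V_{k-1}+(1-\beta)(P_{k-1}^TG_kQ_{k-1})^2,\\
X_{k+1}&=X_k-\eta P_{k-1}\frac{P_{k-1}^TM_kQ_{k-1}}{\sqrt{V_k+\varepsilon}}Q_{k-1}^T .
\end{aligned}\tag{1}
$$

They bounded the average of $\mathbb E\|P_{k-1}^T\nabla f(X_k)Q_{k-1}\|_1$ for arbitrary orthogonal matrices chosen before $G_k$ is drawn. Sun et al. (2026) sharpened the resulting nuclear-norm rate and allowed the projections to depend on $G_k$.

The same quantity measures the progress of one step. Without averaging or damping, (1) moves against the direction

$$D(G;P,Q)=P\operatorname{sign}(P^TGQ)Q^T,\qquad\text{and}\qquad\langle G,D(G;P,Q)\rangle=\|P^TGQ\|_1 .$$

Gong et al. (2026) use such an alignment score to design one-sided rotations. Li & Lin observed that the singular vectors of $G$ give the smallest value, $\|G\|_*$. This choice corresponds to Muon (Jordan et al., 2024). We ask about the opposite end: how large can $\|P^TGQ\|_1$ be, and which optimizer do the maximizing projections produce?

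The Cauchy–Schwarz inequality gives the upper bound $\sqrt{mn}\|G\|_F$. A standard averaging argument attains the fraction $\sqrt{2/\pi}\approx0.80$ of it: choose $Q$ to equalize the column norms and draw $P$ at random. The sharper results that we know concern special spectra. The case $G=I$ is the problem of Banica et al. (2010), in which equality requires a Hadamard matrix. Sign matrices with nearly flat spectra were constructed by Schmidt (2019), Dong & Rudelson (2024), and Alexeev et al. (2025). One large singular value followed by equal ones is the spectrum of a symmetric design, the extremal case in Koolen & Moulton (2003). Under the restriction $P=Q$ there is a real gap, because rank-two orthogonal projectors have $\ell_1$ norm at most $4n/3<\sqrt2\,n$ (Chalmers & Lewicki, 2010; see also Sivashankar et al., 2026).

We prove that for unrestricted $P$ and $Q$ the gap vanishes for all spectra at once:

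$$\max_{P,Q}\|P^TGQ\|_1=(1-o(1))\sqrt{mn}\,\|G\|_F\qquad\text{uniformly in }G.\tag{2}$$

Thus every large real matrix can be rotated close to a multiple of a sign matrix, and the steepest rotated sign step is asymptotically a normalized gradient step. This is a structural result and does not change the order of the known convergence rates. Its proof gives no useful rate for the $o(1)$ term. For large stable rank, Section 3 gives a polynomial rate and shows that the singular values of the step can be prescribed freely.

### 1.1. Problem Settings, Notations, and Known Results

By transposition, we assume $m\le n$. The matrices $P\in\mathbb R^{m\times m}$ and $Q\in\mathbb R^{n\times n}$ are always orthogonal. We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm of a vector, and $[b]=\{1,\dots,b\}$. Signs, absolute values, squares, roots, and quotients of matrices are entrywise, with $\operatorname{sign}(0)=1$. A *sign matrix* has entries $\pm1$.

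For $A\in\mathbb R^{a\times b}$, let $s(A)$ be the nonincreasing sequence of singular values of $A/\sqrt{ab}$, padded with zeros. Every sign matrix has $\|s(A)\|=1$. Repeating all rows equally often, or all columns equally often, does not change $s(A)$. The characters of $\mathbb F_2^d$ are $\chi_t(z)=(-1)^{t\cdot z}$. Constants in $O(\cdot)$ are absolute.

We use three known facts.

1. **Singular values** (von Neumann, 1937; Mirsky, 1960). For $A,B\in\mathbb R^{m\times n}$,
$$\max_{P,Q}\langle A,PBQ^T\rangle=mn\langle s(A),s(B)\rangle,\qquad \|s(A)-s(B)\|\le\frac{\|A-B\|_F}{\sqrt{mn}}.$$
2. **Hadamard orders.** Hadamard matrices exist of every order $2^j$, and of order $2(p+1)$ for every odd prime $p$ (Paley, 1933). For large $x$, the interval $[x-x^{0.525},x]$ contains a prime (Baker et al., 2001). Let $\operatorname{had}(x)$ be the largest Hadamard order not exceeding $x\ge1$. It follows that $x-\operatorname{had}(x)=O(x^{2/3})$.
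3. **Hypergraph matchings** (Pippenger & Spencer, 1989). For every $r\ge2$ and $\gamma>0$ there are $\gamma'>0$ and $v_0$ with the following property. Suppose that an $r$-uniform hypergraph on $v\ge v_0$ vertices is regular of degree $\Delta>0$, and that any two vertices lie in at most $\gamma'\Delta$ common edges. Then some family of disjoint edges covers at least $(1-\gamma)v$ vertices.

## 2. The Largest $\ell_1$ Norm in the Projection Space

Define

$$\delta_{m,n}=\max_\tau\ \min_{S\in\{\pm1\}^{m\times n}}\|s(S)-\tau\|,$$

where $\tau$ ranges over the nonnegative, nonincreasing unit vectors in $\mathbb R^m$. The theorem below shows that $\delta_{m,n}$ vanishes in the limit, which gives (2).

Both projections are needed, since $\|P^TG\|_1\le\sqrt m\|G\|_F$ when $G$ has one nonzero column. Both dimensions must also grow. To see this, fix an odd $m\ge3$ and suppose that $s(S)$ tends to a multiple of $(1,\dots,1,0)$. A limit point of $SS^T/n$ then has the form $\frac m{m-1}(I-zz^T)$, and its unit diagonal forces $|z_i|=m^{-1/2}$. Since $m$ is odd, $z^TSS^Tz/n\ge1/m$ for every $S$, which is a contradiction.

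**Theorem 1.** *We have $\sup_{n\ge m}\delta_{m,n}\to0$ as $m\to\infty$. Moreover, every $G\in\mathbb R^{m\times n}$ satisfies*

$$\left(1-\tfrac12\delta_{m,n}^2\right)\sqrt{mn}\,\|G\|_F\le\max_{P,Q}\|P^TGQ\|_1\le\sqrt{mn}\,\|G\|_F.\tag{3}$$

We build a block matrix whose block means carry the large singular values and whose fluctuations carry the rest. Each block receives its own characters, as in the difference sets of McFarland (1973). We recall the plan of equalizing the Fourier modes of an auxiliary function, and then separating them by a hypergraph matching, from a 2026 OpenAI manuscript on flat Littlewood polynomials. That attribution is from memory, and no result from it is used.

**Proof.** Let $G\ne0$ and $\tau=s(G)/\|s(G)\|$. Since $\|A\|_1=\max_S\langle A,S\rangle$, Fact 1 gives

$$\max_{P,Q}\|P^TGQ\|_1=\sqrt{mn}\,\|G\|_F\max_S\left(1-\tfrac12\|s(S)-\tau\|^2\right).$$

This proves (3). Now fix $\rho\in(0,1/100)$. It suffices to find, for every $\tau$, a sign matrix with $\|s(S)-\tau\|\le O(\sqrt\rho)+o(1)$. All limits below are taken as $m\to\infty$ with $\rho$ fixed, and are uniform in $n$ and $\tau$.

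*Step 1: simplifying the target.* The intervals $[h^{-5},h^{-1})$ with $h=m^{5^{-i}}$ and $1\le i\le\lceil1/\rho\rceil$ are disjoint. Choose one in which the numbers $\tau_j^2$ have sum at most $\rho$. Then $h\le m^{1/5}$, and $h$ is at least a fixed positive power of $m$.

Set to zero the entries whose squares lie in this interval, the entries with $\tau_j^2<\rho/m$, and the $\lceil6\rho m\rceil$ smallest entries. This removes $O(\rho)$ of the squared norm. Call the surviving entries with $\tau_j^2\ge1/h$ the *head*, and the other survivors the *tail*. Round the tail entries down to integer powers of $1+\rho$, and renormalize. These changes move $\tau$ by $O(\sqrt\rho)$. Sorting does not increase distances, so we may replace $\tau$ by the sorted new vector.

The head has at most $h$ entries. Let $\mu$ be its norm. Let $\Lambda$ be the set of tail values and $n_\lambda$ their multiplicities. Then

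$$\frac{\rho}{2m}\le\lambda^2\le\frac2{h^5},\qquad|\Lambda|=o(h),\qquad\sum_\lambda n_\lambda\le(1-6\rho)m,\qquad w:=\sum_\lambda n_\lambda\lambda^2=1-\mu^2.\tag{4}$$

If $w<\rho$, Lemma 1 applied to the normalized head finishes the proof. So assume $w\ge\rho$.

*Step 2: choosing the blocks.* Put $J=\lceil h\rceil$. Let $B,B'$ be the powers of two with $m/B,\ n/B'\in[h^2,2h^2)$. Let $b,b'$ be the largest multiples of $J$ not exceeding $m/B$ and $n/B'$, respectively. For large $m$,

$$bB=(1-o(1))m,\qquad b'B'=(1-o(1))n,\qquad h^4/2\le bb'\le4h^4 .$$

We use a $b\times b'$ array of blocks of size $B\times B'$. By Lemma 1, there is a sign matrix $Z\in\{\pm1\}^{b\times b'}$ such that $\mu s(Z)$ is within $o(1)$ of the head. If $\mu=0$, any $Z$ will do.

Let $c_0\le1$ be the constant of Lemma 2 for accuracy $\gamma=\rho^2$. Let $e$ be the largest integer with $2^ebb'\le\rho c_0^2m/4$. For $\lambda\in\Lambda$, let $e_\lambda$ be the largest integer not exceeding $e$ such that

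$$c_\lambda^2:=\lambda^2bb'2^{e_\lambda}\le c_0^2 .$$

Since $m/(bb')\ge h/4$ and $\lambda^2bb'\le8/h$, all the $e_\lambda$ tend to infinity. If $e_\lambda<e$, then $c_\lambda^2>c_0^2/2$. If $e_\lambda=e$, then $c_\lambda^2\ge\rho^2c_0^2/16$ by (4).

Thus the $c_\lambda$ are bounded below in terms of $\rho$ alone. After adding unused variables, Lemma 2 gives a dimension $d$ depending only on $\rho$, and functions on $\mathbb F_2^d$ with

$$F_\lambda=\mu+\sum_{t\in\mathcal C_\lambda}\pm c_\lambda\chi_t,\qquad 0\notin\mathcal C_\lambda,\qquad\mathbb E(|F_\lambda|-1)^2\le\rho^4.$$

By Parseval's identity,

$$\left|c_\lambda^2|\mathcal C_\lambda|-w\right|=|\mathbb EF_\lambda^2-1|\le3\rho^2\le3\rho w.\tag{5}$$

Assign $J_\lambda=\lfloor Jn_\lambda\lambda^2/w\rfloor$ residues modulo $J$ to each $\lambda$, using no residue twice. At most $|\Lambda|=o(J)$ residues remain. If $i+j$ is assigned to $\lambda$, we say that block $(i,j)$ has *level* $\lambda$, and put $F_{ij}=F_\lambda$ and $\mathcal C_{ij}=\mathcal C_\lambda$. The other blocks are *idle*, with $F_{ij}\equiv\mu$ and $\mathcal C_{ij}=\emptyset$.

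Define $n'_\lambda=(J_\lambda/J)\,bb'\,|\mathcal C_\lambda|\,2^{e_\lambda}$. Then $n'_\lambda\lambda^2=(J_\lambda/J)c_\lambda^2|\mathcal C_\lambda|$, so (5) gives

$$n'_\lambda\le(1+3\rho)n_\lambda,\qquad\sum_\lambda|n'_\lambda-n_\lambda|\lambda^2\le3\rho^2+\frac{|\Lambda|}J=3\rho^2+o(1).\tag{6}$$

*Step 3: separating the frequencies.* Write $B=2^{N+e}$ and $B'=2^{N'+e}$. Since $B,B'>m/(2h^2)$ and $2^e\le m/(2h^4)$, both $2^N$ and $2^{N'}$ are at least $h^2$.

A level with $e_\lambda<e$ has $|\mathcal C_\lambda|\le4/c_0^2$ by (5). Treating these levels separately and using (4) and (6), we obtain

$$2^e\sum_{i,j}|\mathcal C_{ij}|\le\sum_\lambda n'_\lambda+\frac{4\cdot2^ebb'}{c_0^2}\le(1+3\rho)(1-6\rho)m+\rho m\le(1-2\rho)m .$$

Because $J$ divides $b$ and $b'$, all block rows contribute equally to this sum, and so do all block columns. For large $m$, both $bB$ and $b'B'$ are at least $(1-\rho)m$. Hence

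$$\sum_j|\mathcal C_{ij}|\le(1-\rho)2^N\ \text{ for each }i,\qquad\sum_i|\mathcal C_{ij}|\le(1-\rho)2^{N'}\ \text{ for each }j.$$

Apply Lemma 3 to each block row and each block column. It gives injective linear maps $L_{ij}:\mathbb F_2^d\to\mathbb F_2^N$ and $R_{ij}:\mathbb F_2^d\to\mathbb F_2^{N'}$. For fixed $i$ the sets $L_{ij}\mathcal C_{ij}$ are disjoint, and for fixed $j$ the sets $R_{ij}\mathcal C_{ij}$ are disjoint.

*Step 4: constructing the matrix.* For a block of level $\lambda$, we define $\Phi_{ij}:\mathbb F_2^e\times\mathbb F_2^e\to\mathbb F_2^d$ by the field-multiplication construction of Nyberg (1991). Regard the first $e_\lambda$ coordinates of each argument as an element of $\mathbb F_{2^{e_\lambda}}$. Multiply the two elements, and apply a linear surjection onto $\mathbb F_2^d$, which exists because $e_\lambda\ge d$ for large $m$.

For $t\ne0$, the bilinear form $t\cdot\Phi_{ij}$ is nondegenerate on this field. Therefore $(\chi_t(\Phi_{ij}(u,v)))_{u,v}$ is a Hadamard matrix of order $2^{e_\lambda}$ with its rows and columns repeated equally often. For idle blocks put $\Phi_{ij}=0$.

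Index rows by $(i,x,u)\in[b]\times\mathbb F_2^N\times\mathbb F_2^e$ and columns by $(j,y,v)\in[b']\times\mathbb F_2^{N'}\times\mathbb F_2^e$. Set

$$A_{(i,x,u),(j,y,v)}=Z_{ij}\,F_{ij}\!\left(L_{ij}^Tx+R_{ij}^Ty+\Phi_{ij}(u,v)\right).$$

Expanding $F_{ij}$ writes $A$ as the blockwise constant matrix with values $\mu Z_{ij}$, plus one term for each triple $(i,j,t)$ with $t\in\mathcal C_{ij}$. That term is supported on block $(i,j)$, where it equals

$$\pm c_\lambda\,\chi_{L_{ij}t}(x)\,\chi_{R_{ij}t}(y)\,\chi_t(\Phi_{ij}(u,v)).$$

As a $bB\times b'B'$ matrix, it has $2^{e_\lambda}$ nonzero normalized singular values, each equal to $c_\lambda/\sqrt{bb'2^{e_\lambda}}=\lambda$.

Its columns are supported on block row $i$ and have the nonzero frequency $L_{ij}t$ in $x$. By Step 3, different terms have orthogonal column spaces. These spaces are also orthogonal to the columns of the blockwise constant matrix, which have frequency zero. The same argument applies to the row spaces.

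Consequently, $s(A)$ consists of the entries of $\mu s(Z)$ together with $n'_\lambda$ copies of each $\lambda$. Match the former with the head, and match equal tail values as far as possible. By (6),

$$\|s(A)-\tau\|^2\le3\rho^2+o(1).$$

*Step 5: rounding.* Since $L_{ij}^T$ is onto, the argument of $F_{ij}$ is uniformly distributed over each block. Idle blocks form an $o(1)$ fraction of the array. Hence the mean square of the entries of $A-\operatorname{sign}(A)$ is at most $\rho^4+o(1)$.

Extend $\operatorname{sign}(A)$ by ones to an $m\times n$ sign matrix $S$. The new entries form an $o(1)$ fraction, so Fact 1 gives $\|s(S)-\tau\|\le O(\rho)+o(1)$. Together with Step 1, this proves the theorem. $\square$

The case $m=n$ and $\tau=(\mu,\lambda,\dots,\lambda)$ has a combinatorial meaning. Here $Z$ can be the all-ones matrix, so the construction also fixes the mean of $S$. For every $p\in(0,1)$, it yields $0/1$ matrices of density $p+o(1)$ and nuclear norm $(\sqrt{p(1-p)}+o(1))n^{3/2}$. This is the value that a symmetric design of that density would have.

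The next corollary identifies the optimizer produced by the maximizing projections. These projections depend on $G_k$. They are admissible in Sun et al. (2026), and in Li & Lin (2026) when the gradients are exact.

**Corollary 1.** *If $G\ne0$ and $(P,Q)$ maximizes $\|P^TGQ\|_1$, then*

$$\left\|\frac{D(G;P,Q)}{\sqrt{mn}}-\frac G{\|G\|_F}\right\|_F\le\delta_{m,n}.\tag{7}$$

*Suppose that (1) is run with $0\le\beta<1$ and $\varepsilon>0$, and that each $(P_{k-1},Q_{k-1})$ maximizes $\|P^TG_kQ\|_1$. Define scalars $v_0=0$ and $v_k=\beta v_{k-1}+(1-\beta)\|G_k\|_F^2/(mn)$. Then*

$$\left\|\sqrt{V_k+\varepsilon}-\sqrt{v_k+\varepsilon}\right\|_F\le\delta_{m,n}\sqrt{mn\,v_k},\tag{8}$$

*where the scalar is subtracted from every entry. If also $\theta=0$, then*

$$\left\|X_{k+1}-X_k+\frac{\eta G_k}{\sqrt{v_k+\varepsilon}}\right\|_F\le\frac{\delta_{m,n}}{\sqrt{1-\beta}}\cdot\frac{\eta\sqrt{mn\,v_k}}{\sqrt{v_k+\varepsilon}}.$$

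**Proof.** The two matrices in (7) have unit norm, and their inner product is at least $1-\delta_{m,n}^2/2$ by (3). This proves (7).

Put $G'_t=P_{t-1}^TG_tQ_{t-1}$. Then (7) says that $\big\||G'_t|-\|G_t\|_F/\sqrt{mn}\big\|_F\le\delta_{m,n}\|G_t\|_F$. The reverse triangle inequality in a weighted Euclidean norm gives

$$\left(\sqrt{V_{k,i,j}+\varepsilon}-\sqrt{v_k+\varepsilon}\right)^2\le(1-\beta)\sum_{t=1}^k\beta^{k-t}\left(|G'_{t,i,j}|-\frac{\|G_t\|_F}{\sqrt{mn}}\right)^2 .$$

Summing over $i$ and $j$ proves (8). Finally, $|G'_k|/\sqrt{V_k+\varepsilon}\le(1-\beta)^{-1/2}$ entrywise, so

$$\left|\frac{G_k'}{\sqrt{V_k+\varepsilon}}-\frac{G_k'}{\sqrt{v_k+\varepsilon}}\right|\le\frac{\left|\sqrt{V_k+\varepsilon}-\sqrt{v_k+\varepsilon}\right|}{\sqrt{(1-\beta)(v_k+\varepsilon)}}.$$

The last claim follows from (8) and the orthogonal invariance of the Frobenius norm. $\square$

We now prove the three lemmas. The first handles short spectra by the standard device of repeating the rows of a Hadamard matrix.

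**Lemma 1.** *Let $\tau$ be a nonnegative, nonincreasing unit vector with $h$ entries. For all positive integers $b,b'$, there is $Z\in\{\pm1\}^{b\times b'}$ with $\|s(Z)-\tau\|\le4\sqrt{h/\min\{b,b'\}}$.*

**Proof.** Take a Hadamard matrix whose order $H\in[h,2h)$ is a power of two. For $j\le h$, take $\lfloor\tau_j^2b\rfloor$ copies of its $j$-th row. Repeat every column $\lfloor b'/H\rfloor$ times, and pad with zeros to size $b\times b'$. The squared normalized singular values are

$$q_j=\frac{\lfloor\tau_j^2b\rfloor}{b}\cdot\frac{H\lfloor b'/H\rfloor}{b'}\le\tau_j^2 .$$

The fraction of zero entries is $\gamma=1-\sum_jq_j\le h/b+2h/b'$, and $\sum_j(\tau_j-\sqrt{q_j})^2\le\gamma$. Replace the zeros by ones. By Fact 1, the total error is at most $2\sqrt\gamma$. $\square$

The second lemma gives an almost Boolean function with any prescribed mean, whose other nonzero Fourier coefficients all have one prescribed modulus.

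**Lemma 2.** *For every $\gamma\in(0,1)$ there are $c_0\in(0,1)$ and $d_0$ with the following property. For all $\mu\in[0,1]$ and $0<c\le c_0$, there are $d\le d_0+(d_0+1)\log_2(1/c)$, a set $\mathcal C\subseteq\mathbb F_2^d\setminus\{0\}$, and signs such that*

$$F=\mu+\sum_{t\in\mathcal C}\pm c\chi_t\qquad\text{satisfies}\qquad\mathbb E(|F|-1)^2\le\gamma^2,$$

*where the expectation is over the uniform distribution.*

**Proof.** Put $T=\lceil128/\gamma^4\rceil$, $d_0=2^T-1$, and $c_0=\frac\gamma4\,2^{-T2^{d_0}}$. Choose the integer $R$ for which $a=2^Rc\in(\gamma/4,\gamma/2]$. Then $T2^{d_0}\le R\le\log_2(1/c)$.

Attach an independent uniform bit $z_v$ to each of the $d_0$ nodes of depth less than $T$ in a binary tree. Start at the root with value $\mu$. At node $v$, add $a(-1)^{z_v}$ to the value and move to the child selected by $z_v$. Stop when the value has modulus at least one, or after $T$ steps. Let $F_0(z)$ be the final value, so that $|F_0|\le1+a$.

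The increments are orthogonal, so the expected number of steps is $(\mathbb EF_0^2-\mu^2)/a^2\le4/a^2$. The event $|F_0|<1$ requires $T$ steps, and hence has probability at most $4/(a^2T)\le\gamma^2/2$. Therefore

$$\mathbb E(|F_0|-1)^2\le a^2+\gamma^2/2\le\gamma^2.$$

We have $F_0=\mu+a\sum_v\mathbf 1_v(z)(-1)^{z_v}$. Here $v$ runs over the nodes at which a step can be taken, and $\mathbf 1_v$ indicates that $v$ is reached. This indicator is a product of factors $(1\pm(-1)^{z_{v'}})/2$ over the proper ancestors $v'$ of $v$. Every character in the summand for $v$ has $z_v$ as its deepest variable, so different summands share no character. Hence

$$F_0=\mu+\sum_{t\in\mathcal C_0}\pm a2^{-r(t)}\chi_t,\qquad0\notin\mathcal C_0,$$

with integers $0\le r(t)<T$.

To equalize these coefficients, form a list $E_1,\dots,E_R$ of subspaces of $\mathbb F_2^{d_0}$. Include $r(t)$ copies of the hyperplane $t^\perp$ for every $t\in\mathcal C_0$, and fill the remaining places with the whole space. This is possible because $\sum_tr(t)\le T2^{d_0}\le R$. For new variables $x_i\in\mathbb F_2$ and $y_i\in E_i$, define

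$$F(z,x,y)=F_0\Big(z+\sum_{i=1}^Rx_iy_i\Big)=\mu+\sum_{t\in\mathcal C_0}\pm a2^{-r(t)}\chi_t(z)\prod_{i=1}^R(-1)^{x_i(t\cdot y_i)} .$$

This function has the same distribution as $F_0$ and uses at most $d_0+R(d_0+1)$ bits.

If $E_i=t^\perp$, the $i$-th factor equals one. Otherwise $t\cdot y_i$ is a nonzero linear form on $E_i$, and the factor is

$$\tfrac12\left(1+(-1)^{x_i}+(-1)^{t\cdot y_i}-(-1)^{x_i+t\cdot y_i}\right),$$

which involves four distinct characters. Exactly $R-r(t)$ factors are of the second kind. The summand for $t$ therefore expands into distinct characters with coefficients $\pm a2^{-R}=\pm c$. Different summands have different nonzero frequencies in $z$, so no terms combine. $\square$

The third lemma packs frequency sets with almost no waste. This is what allows the matrix in Theorem 1 to have nearly full rank.

**Lemma 3.** *For every $d$ and $\rho\in(0,1)$, the following holds for all sufficiently large $N$. If $\mathcal C_1,\mathcal C_2,\ldots\subseteq\mathbb F_2^d\setminus\{0\}$ is a finite list with $\sum_j|\mathcal C_j|\le(1-\rho)2^N$, then there are injective linear maps $L_j:\mathbb F_2^d\to\mathbb F_2^N$ such that the sets $L_j\mathcal C_j$ are pairwise disjoint.*

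**Proof.** We may ignore empty sets. There are at most $T=2^{2^d}$ distinct sets in the list. Let $n_{\mathcal C}$ be the multiplicity of $\mathcal C$, and put $g=\lfloor\rho2^N/(2^{d+1}T)\rfloor$.

Take $\lceil n_{\mathcal C}/g\rceil$ copies of each $\mathcal C$, place them in separate summands of a direct sum of copies of $\mathbb F_2^d$, and call their union $\mathcal B$. The dimension of this sum and the size $r=|\mathcal B|$ are bounded in terms of $d$ and $\rho$. Moreover,

$$gr\le\sum_j|\mathcal C_j|+gT2^d\le(1-\rho/2)2^N .$$

It suffices to find $g$ disjoint images of $\mathcal B$ under injective linear maps into $\mathbb F_2^N$. This is immediate if $r\le1$.

Otherwise, take all such images as the edges of a hypergraph on $\mathbb F_2^N\setminus\{0\}$. The group $GL_N(\mathbb F_2)$ preserves this hypergraph and is transitive on ordered pairs of distinct vertices. So the hypergraph is regular, of some degree $\Delta>0$, and every pair lies in exactly $\Delta(r-1)/(2^N-2)$ edges. For large $N$, Fact 3 gives at least $(1-\rho/4)(2^N-1)/r\ge g$ disjoint edges. $\square$

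## 3. Spectral Updates as Sign Steps in the Projection Space

A spectral update keeps the singular vectors of $G$ and replaces its singular values by a nonnegative unit vector $\tau$. Its stable rank is $\|\tau\|_\infty^{-2}$. Up to scale, Muon, normalized gradient descent, and steepest descent in a Schatten norm all have this form. The next theorem realizes every such update of large stable rank by the choice of projections alone. No relation between $\tau$ and the singular values of $G$ is required.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $G=U\operatorname{diag}(\sigma)W^T\in\mathbb R^{m\times n}$ be a thin singular value decomposition with $\sigma_1,\dots,\sigma_m>0$. For every nonnegative unit vector $\tau\in\mathbb R^m$, there are $P,Q$ with*

$$\left\|\frac{D(G;P,Q)}{\sqrt{mn}}-U\operatorname{diag}(\tau)W^T\right\|_F\le C\|\tau\|_\infty^{1/16}.\tag{9}$$

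*In particular, every $G\ne0$ satisfies*

$$\max_{P,Q}\|P^TGQ\|_1\ge\left(1-\frac{C^2}2\left(\frac{\|G\|_{op}}{\|G\|_F}\right)^{1/8}\right)\sqrt{mn}\,\|G\|_F.$$

**Proof.** The second claim follows from the first with $\tau=\sigma/\|\sigma\|$, and extends to rank-deficient $G$ by continuity. For the first, we rotate the rank-one components of $G$ onto disjoint rectangles with areas nearly proportional to $p_j=\tau_j^2$.

Relabel so that $p_1\ge\dots\ge p_m$, and put $\rho=\|\tau\|_\infty^{1/8}$. Then $p_j\le\rho^{16}$ and $m\ge\rho^{-16}$. The left side of (9) is at most two, so we may assume that $\rho$ is below a small absolute constant.

Let $b=\lceil\rho^{-6}\rceil$, and let $B$ be the power of two with $\rho^{-3}\le m/(bB)<2\rho^{-3}$. Then $B\ge\rho^{-7}/4$ and $b/B\le8\rho$. Set

$$g=\operatorname{had}\Big(\frac{(1-10\rho)m}{bB}\Big),\quad g'=\operatorname{had}\Big(\frac{(1-10\rho)n}{bB}\Big),\quad m'=gbB,\quad n'=g'bB,\quad\ell=b(B-b).$$

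We have $g\le g'$, and Fact 2 gives $m'=(1-O(\rho))m$ and $n'=(1-O(\rho))n$.

Divide an initial segment of the indices into $g$ consecutive groups. The first $g_1=\lceil\rho^{-2}\rceil$ groups are *short*, with $\lceil\rho bB\rceil$ indices each. The others are *long*, with $\ell$ indices each. The number of indices in long groups is

$$(g-g_1)\ell\ge m'-g_1bB-gb^2\ge m'-10\rho m.\tag{10}$$

The ungrouped indices are therefore the last $O(\rho m)$, and their total mass is $O(\rho)$.

Let $\pi_l$ be the sum of the $p_j$ in group $l$, and put $a_l=\operatorname{had}(1+(b-g)\pi_l)$. Then $\sum_la_l\le b$. Fact 2 and concavity give

$$\sum_l|a_l/b-\pi_l|=O\left(g/b+(g/b)^{1/3}\right)=O(\rho).\tag{11}$$

For each group, take a line of $\ell$ positions, cut into $b$ segments of length $B-b$. In a long group, give each index one position. In a short group, give the indices consecutive intervals of lengths $\lfloor p_j\ell/\pi_l\rfloor$, or of length zero if $\pi_l=0$. Discard the empty intervals and the fewer than $b$ intervals in that group that cross a cut. Let $I_j$ be the interval of index $j$, with $I_j=\emptyset$ for discarded and ungrouped indices.

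Put $\tilde p_j=\pi_l|I_j|/\ell$ for $j$ in group $l$. The short groups contribute at most $\lceil\rho bB\rceil/\ell+g_1b\rho^{16}=O(\rho)$ to $\sum_j|\tilde p_j-p_j|$. In a long group, $\tilde p_j$ is the group mean. By telescoping, the long groups contribute at most $\ell$ times their largest entry, which is at most $\ell/(g_1\rho bB)\le\rho$.

Now set $q_j=|I_j|a_l/(b^2B)$ for $j$ in group $l$, and $q_j=0$ for ungrouped indices. The preceding bounds, together with (11) and $\ell/(bB)=1-O(\rho)$, give

$$\sum_j|q_j-p_j|=O(\rho).\tag{12}$$

Apply Lemma 4, with the segments indexed by $\mathbb Z_b$. For each of the $r$ indices with $I_j\ne\emptyset$, it gives vectors $u_j,w_j$. Pad them with zeros to lengths $m$ and $n$, and let $\hat u_j,\hat w_j$ be their normalizations. The matrices

$$u_jw_j^T=\sqrt{q_jm'n'}\,\hat u_j\hat w_j^T$$

have entries in $\{0,\pm1\}$ and disjoint supports in the upper-left $m'\times n'$ corner.

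We complete both orthonormal families without touching this corner. First complete the $\hat u_j$ to a basis of $\mathbb R^{m'}$. Pair the $m'-r$ new vectors with distinct coordinate vectors beyond column $n'$. There are enough of these, since $m'-r\le10\rho m\le n-n'$ by (10). Then pair the last $m-m'$ coordinate vectors of $\mathbb R^m$ with any further orthonormal vectors in $\mathbb R^n$. Assign the added pairs to the remaining indices. Each added product $\hat u_j\hat w_j^T$ vanishes on the corner.

Choose $P,Q$ with $P^TU_{:,j}=\hat u_j$ and $Q^TW_{:,j}=\hat w_j$ for all $j$. Since $\sigma_j>0$, the matrix $S=\operatorname{sign}(P^TGQ)$ agrees with each $u_jw_j^T$ on its support. By (12), these supports cover a $1-O(\rho)$ fraction of all entries. Therefore

$$\Big\|\frac S{\sqrt{mn}}-\sum_j\tau_j\hat u_j\hat w_j^T\Big\|_F\le O(\sqrt\rho)+\Big(\sum_j\Big|\frac{m'n'}{mn}q_j-p_j\Big|\Big)^{1/2}=O(\sqrt\rho),$$

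where we used $(\sqrt x-\sqrt y)^2\le|x-y|$. Rotating back proves (9). $\square$

The following lemma adapts the construction of weighing matrices by Kharaghani (1985), which arranges mutually orthogonal blocks in a Latin square.

**Lemma 4.** *Let $g\le g'$, $B$, and $a_1,\dots,a_g$ be Hadamard orders, and let $b$ be an integer with $\sum_la_l\le b<B$. For each $l\in[g]$, take a family of disjoint nonempty strips $\{i\}\times I\subseteq\mathbb Z_b\times[B-b]$. One can assign vectors $u\in\{0,\pm1\}^{gbB}$ and $w\in\{0,\pm1\}^{g'bB}$ to all the strips so that:*

1. *the vectors $u$ are pairwise orthogonal, and so are the vectors $w$;*
2. *the matrices $uw^T$ have disjoint supports;*
3. *for a strip $\{i\}\times I$ in family $l$, the support of $uw^T$ is a fraction $|I|a_l/(b^2B)$ of all entries.*

**Proof.** Write $H_a$ for a Hadamard matrix of order $a$. Choose disjoint sets $E_l\subseteq\mathbb Z_b$ with $|E_l|=a_l$, and index the columns of $H_{a_l}$ by $E_l$. Fix injections $\iota_l:E_l\times[\lfloor B/a_l\rfloor]\to[B]$.

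For fixed $l$ and $i$ there are at most $B-b\le a_l\lfloor B/a_l\rfloor$ strips. Give them distinct labels $(\alpha,\kappa)\in[a_l]\times[\lfloor B/a_l\rfloor]$. On $[g]\times\mathbb Z_b\times[B]$ and $[g']\times\mathbb Z_b\times[B]$, respectively, define

$$
\begin{aligned}
u(x,j,z)&=H_g(l,x)\,\mathbf 1[j=i]\,\mathbf 1[z\in I],\\
w(y,j,z)&=\begin{cases}H_{g'}(l,y)\,H_{a_l}(\alpha,j-i)\,H_B(\iota_l(j-i,\kappa),z),&j-i\in E_l,\\0,&\text{otherwise.}\end{cases}
\end{aligned}
$$

Claim 3 follows by counting. For strips in different families, the factors $H_g$ and $H_{g'}$ give orthogonality, and the disjointness of the sets $E_l$ separates the supports.

Within one family, the vectors $u$ have disjoint supports, so it remains only to compare two vectors $w$. If their pairs $(i,\kappa)$ differ, they use different rows of $H_B$ at every common $j$, and the sum over $z$ vanishes. If these pairs agree, their labels $\alpha$ differ, and the orthogonality of the rows of $H_{a_l}$ applies. $\square$

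The last proposition shows that the right side of (9) cannot be replaced by a function of the dimensions that tends to zero. Thus the uniformity in Theorem 1, which is the case $\tau\propto\sigma$, does not extend to all spectral updates.

**Proposition 1.** *Let $m=n$, $U=W=I$, $G=\operatorname{diag}(1,n^{-2},\dots,n^{-2})$, and $\tau=(2^{-1/2},(2n-2)^{-1/2},\dots,(2n-2)^{-1/2})$. As $n\to\infty$, the left side of (9) stays bounded away from zero, uniformly in $P$ and $Q$.*

**Proof.** Suppose that it tends to zero along a subsequence. Write $P^TGQ=uw^T+E$, where $u=P^Te_1$, $w=Q^Te_1$, and $\|E\|_{op}=n^{-2}$. Let $I=\{i:|u_i|>1/n\}$ and $J=\{j:|w_j|>1/n\}$. On $I\times J$, the matrix $S=\operatorname{sign}(P^TGQ)$ agrees with $\operatorname{sign}(u)\operatorname{sign}(w)^T$. Hence $\operatorname{rank}S\le1+2n-|I|-|J|$.

On the other hand,

$$(2^{-1/2}+o(1))n=u^TSw\le\|u\|_1\|w\|_1\le(\sqrt{|I|}+1)(\sqrt{|J|}+1).$$

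So $|I|+|J|\ge(\sqrt2-o(1))n$, and $S$ has at least $(\sqrt2-1-o(1))n$ zero singular values. By Fact 1, the square of the left side of (9) is at least $(\sqrt2-1)/2-o(1)$, a contradiction. $\square$
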